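# Log-squared approximation for metric multi-index transportation problems with tree, tour and path costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the axial $k$-index transportation problem, $k$ sets with $N$ elements in all are given, and each element has a demand. A cluster takes one element from each set. One has to put nonnegative weights on the clusters so as to meet all demands at minimum cost. We consider distances satisfying the triangle inequality, and let a cluster cost the length of its shortest spanning tree, tour or Hamiltonian path. For these costs, the bounds of Queyranne and Spieksma for their hub heuristics are linear in $k$.

We give a deterministic algorithm with ratio $O(\log^2 k)$. For the assignment problem (unit demands, 0–1 weights) we give a randomized algorithm with expected ratio $O(\log^2 N)$. Both call a subroutine for the budgeted group Steiner problem. They run in polynomial time with the subroutine in a recent preprint of Belgi and Nutov, and in quasi-polynomial time with that of Chekuri and Pál. Unless NP has randomized quasi-polynomial algorithms, the exponent 2 cannot be lowered in either bound, even for ultrametric distances and quasi-polynomial time.

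## 1. Introduction

Let $A_1,\dots,A_k$, $k\ge3$, be disjoint finite sets of *points*, let $V$ be their union, and put $N=|V|$. A *cluster* is a subset $a$ of $V$ with exactly one point in each $A_r$. Each cluster has a cost $c_a$. Each point $i$ has a rational demand $e_i\ge0$, and all sets $A_r$ have the same total demand. The *axial multi-index transportation problem* is

$$
(kTP)\qquad \text{minimize }\sum_a c_ax_a\quad\text{subject to}\quad \sum_{a\ni i}x_a=e_i\ \ (i\in V),\qquad x\ge0 .
$$

We denote its optimal value by $OPT$. As $k$ is part of the input, there are exponentially many variables, and a solution is given by listing the positive ones. The *multi-index assignment problem* arises when all demands equal 1 and $x$ must be integral.

The costs are *decomposable* if $c_a$ is a function of the distances within $a$. Here the distances $d_{ij}=d_{ji}\ge0$ are rational, and are given only for points in different sets. Throughout we assume

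$$
d_{ij}\le d_{il}+d_{lj}\qquad\text{whenever } i,j,l \text{ lie in three different sets.}\tag{1}
$$

Crama and Spieksma [6] studied such assignment problems for $k=3$, and Bandelt et al. [2] analyzed hub heuristics for arbitrary $k$. Queyranne and Spieksma [13] carried these heuristics over to $(kTP)$. For sum and star costs their ratio is below 2. For the costs that measure a shortest network connecting the cluster, it grows with $k$: it is about $k/2$ for tree and tour costs, and about $k$ for path costs. We know of no published ratio sublinear in $k$ for these three costs.

In this paper we determine how well they can be approximated, up to a factor $\log^{\varepsilon}$ for every $\varepsilon>0$. For each of the three costs we prove:

(i) $(kTP)$ can be approximated within $O(\log^2k)$, whatever the sizes of the sets and the demands;

(ii) the assignment problem has a randomized algorithm with expected cost $O(\log^2N)\,OPT$, which also bounds its integrality gap;

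(iii) for no $\varepsilon>0$ can either problem be approximated within $O(\log^{2-\varepsilon}N)$ in quasi-polynomial time, unless NP has bounded-error randomized quasi-polynomial algorithms.

The algorithms use the following result.

**Fact 1.1** (budgeted group Steiner trees). *Given are a graph with nonnegative edge lengths, a root, a budget $B$, and $g$ sets of vertices, called groups. Suppose some tree through the root of length at most $B$ meets $m$ groups. Then one can find, deterministically and in polynomial time, a tree through the root of length at most $2B$ that meets at least $m/O(\log 2g)$ groups.*

The preprint of Belgi and Nutov [3, Theorem 3] proves this, with budget $B$, for vertex costs in graphs of bounded degree; it also discusses related recent algorithms. Edge lengths reduce to that case with degree three. Replace each vertex by a path of zero-cost vertices, one for each incident edge and one for each group containing it, and replace each edge by a vertex whose cost is its length. With quasi-polynomial time, Fact 1.1 already follows from the $O(\log m)$-approximation of Chekuri and Pál [5] for submodular orienteering. Our polynomial running times therefore rest on [3], whereas the matching bounds for quasi-polynomial time do not.

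Several other ideas are borrowed. Hubs, and the comparison of cost functions by means of two parameters, come from [2, 13]. The ellipsoid method with approximate separation is standard (see [4]), and Altschuler and Boix-Adserà [1] developed the dual separation approach to multi-index transportation. The lower bound adapts the group Steiner construction of Halperin and Krauthgamer [11]. To turn one cheap tree into a partition into cheap clusters, we combine it with the color symmetry used by Feige et al. [9] for domatic partitions.

The main new steps are a relaxation by incomplete clusters and its rounding. The relaxation can be solved with a loss of only $O(\log k)$. The rounding uses a tree embedding, but the distortion of the embedding is added to this loss rather than multiplied by it.

Section 2 describes the two heuristics, and Section 3 bounds their cost. Section 4 treats the three cost functions and proves the lower bound.

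## 2. Partial-Hub and Sampled-Hub heuristics

Let $\bar d$ be the shortest-path distance on $V$ induced by $d$. The length $|G|$ of a graph $G$ on points of $V$ is measured with $\bar d$. For $S\subseteq V$, let $w(S)$ be the length of a minimum spanning tree on $S$. If $G$ is connected and contains $S$, then doubling and shortcutting give

$$
w(S)\le 2|G|.\tag{2}
$$

Both heuristics work with the costs $w(a)$ and need no knowledge of $c$. Let $W$ be the optimal value of $(kTP)$ for the costs $w(a)$, and let $x^*$ attain it.

The Single-Hub heuristic of [13], applied to $\bar d$, finds in polynomial time a solution of $w$-cost at most $(k-1)W$. This solution is integral if the demands are. If its $w$-cost is zero we return it, so from now on $W>0$.

The points of $A_1$ are called *hubs*. A *partial cluster* $S$ consists of one hub $v$ and at most one point from each other set. Given a second pseudometric $d'$ on $V$, put $\rho(S)=\max_{i\in S}d'(v,i)$. For $1/k\le\varepsilon\le1/2$, consider the following program, which has a variable $x_S\ge0$ for each partial cluster:

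$$
(P_\varepsilon)\qquad\text{minimize }\sum_S\bigl(w(S)+\rho(S)\bigr)x_S
$$

subject to

$$
\sum_{S\ni i}x_S=e_i\qquad(i\notin A_1),\tag{3}
$$

$$
\sum_{S\ni v,\ S\cap A_r\ne\emptyset}x_S=e_v\qquad(v\in A_1,\ r\ne1),\tag{4}
$$

$$
\sum_{S\ni v}x_S=\frac{e_v}{1-\varepsilon}\qquad(v\in A_1).\tag{5}
$$

Thus, at each hub, each set $A_r$ with $r\neq1$ is missing from a fraction $\varepsilon$ of the weight. Lemma 3.2 will provide, in polynomial time, a cheap feasible solution with polynomially many positive variables.

Our first algorithm, the *Partial-Hub* heuristic, is for $(kTP)$.

**Step 1.** Put $\varepsilon=1/k$ and $d'=0$. Compute a solution $x$ of $(P_\varepsilon)$ by Lemma 3.2. For $v\in A_1$ and $i\notin A_1$, put $y_{vi}=\sum_{S\ni v,i}x_S$.

**Step 2.** Multiply all weights $x_S$ by $1-\varepsilon$. For each hub $v$ and each $r\ne1$ in turn, distribute the amounts $\varepsilon y_{vi}$, $i\in A_r$, over the current partial clusters with hub $v$ that miss $A_r$. Use the north-west corner rule, splitting partial clusters where necessary.

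**Example 2.1.** Let $A_1=\{v\}$, $A_2=\{i,i'\}$ and $A_3=\{j,j'\}$, with $e_v=6$ and all other demands equal to 3. Weight 3 on each of $\{v,i\}$, $\{v,i',j\}$ and $\{v,j'\}$ is feasible for $(P_{1/3})$. Step 2 lowers these weights to 2, which frees one unit of each of $i,i',j,j'$. It then splits $\{v,j'\}$ and $\{v,i\}$. The clusters $\{v,i,j\}$, $\{v,i,j'\}$, $\{v,i',j\}$, $\{v,i',j'\}$ end with weights $1,2,2,1$.

**Theorem 2.1.** *The Partial-Hub heuristic returns a feasible solution of $(kTP)$, and its Step 2 takes polynomial time.*

**Proof.** After scaling, hub $v$ has weight $e_v$ by (5). By (4), weight $\varepsilon e_v$ of this misses $A_r$, and also $\sum_{i\in A_r}\varepsilon y_{vi}=\varepsilon e_v$. So Step 2 completes every partial cluster. By (3), a point $i\notin A_1$ receives weight $(1-\varepsilon)e_i+\varepsilon\sum_vy_{vi}=e_i$. Each pair $(v,r)$ causes at most $|A_r|$ splits. □

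Splitting is not allowed in the assignment problem, and we need two further tools. The first is the theorem of Fakcharoenphol et al. [8].

**Fact 2.2.** *One can sample in polynomial time a rooted tree, and a map from $V$ to its leaves, with the following properties. All leaves are at level $0$. The edge from a node $T$ at level $j$ to its parent has length $\ell_T=\sigma2^j$, for a fixed $\sigma>0$. The tree distance $d'$ satisfies $d'(i,j)\ge\bar d(i,j)$ and $\mathbb E\,d'(i,j)=O(\log N)\,\bar d(i,j)$ for all $i,j\in V$.*

We also write $T$ for the set of points below node $T$. We write $n(T)$ for the number of hubs in $T$, and $\operatorname{diam}T$ for its diameter under $d'$. A leaf has diameter zero, and

$$
\operatorname{diam}T\le4\ell_C\qquad\text{for every child $C$ of $T$.}\tag{6}
$$

Sums involving $\ell_T$ omit the root.

**Lemma 2.3.** *There is a constant $\Delta$ such that, for every $m\ge1$, one can construct in time polynomial in $m$ a $\Delta$-regular multigraph on $m$ vertices, with loops allowed, that has the following property. If $s,t\in[1/24,24]^m$ have equal sums, then the supplies $s$ can be transported to the demands $t$ by direct shipments from vertices to their neighbors.*

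**Proof.** Take a multigraph whose adjacency eigenvalues, apart from one equal to $\Delta$, have absolute value at most $\Delta/576$. Constant-degree expanders of every order can be constructed in polynomial time (see [7]); adding loops and taking a fixed power gives this bound.

Suppose the transportation problem is infeasible. Then some vertex set $X$ has more supply than its neighborhood has demand. Let $Y$ be the complement of that neighborhood. Then $s(X)>t(Y^c)$, and hence $t(Y)>s(X^c)$. Therefore

$$
576|X|>m-|Y|\quad\text{and}\quad576|Y|>m-|X|.
$$

No edge joins $X$ to $Y$. Splitting their indicator vectors into constant and orthogonal parts gives

$$
\frac{|X||Y|}{m}\le\frac1{576}\sqrt{|X||Y|\Bigl(1-\frac{|X|}m\Bigr)\Bigl(1-\frac{|Y|}m\Bigr)}.
$$

Thus $576^2|X||Y|\le(m-|X|)(m-|Y|)$, a contradiction. □

Now let all demands equal 1. The *Sampled-Hub* heuristic maintains, for each hub $v$, a connected graph $G_v$ containing $v$. It also maintains *shares* $y_{vi}\ge0$ for $i\notin A_1$, such that $\sum_vy_{vi}=1$, and $y_{vi}>0$ only if $i$ lies in $G_v$. For $r\ne1$, the *$r$-load* of $v$ is $\lambda_r(v)=\sum_{i\in A_r}y_{vi}$. Put

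$$
b_r(T)=\sum_{v\in T\cap A_1}\bigl(\lambda_r(v)-1\bigr),\qquad b(T)=\max_{r\ne1}|b_r(T)|.
$$

At the root, $b=0$. The aim is to make every load equal to 1. Step 2 below bounds the loads from above, Step 3 bounds them from below, and Step 4 makes them exact.

Let $L=\lceil c_0\log N\rceil$, where $c_0$ is a sufficiently large constant. Whenever the heuristic *fails*, it returns the Single-Hub solution.

**Step 1.** Sample a tree by Fact 2.2. With its distance $d'$, compute a solution $x$ of $(P_{1/2})$ by Lemma 3.2. For each node $T$ put

$$
D(T)=\max_r\bigl||T\cap A_r|-n(T)\bigr|,\qquad z(T)=D(T)+\sum_{S:\ \text{hub in }T,\ S\not\subseteq T}x_S .
$$

Call $T$ *closed* if $z(T)<1/2$, and *open* otherwise. The root is closed, and $D(T)=0$ for every closed $T$.

**Step 2 (sampling).** Each hub $v$ independently draws $L$ partial clusters containing it, choosing $S$ with probability $x_S/2$ in each draw. Each draw is called a *piece*. Let $G_v$ be the union of minimum spanning trees of the pieces of $v$.

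A piece *serves* one of its points $i\notin A_1$ if every closed node containing $i$ also contains the hub of the piece. Let $N_i$ be the number of pieces serving $i$. Let $Y_r(T)$ be the number of pieces with hub outside $T$ that serve a point of $T\cap A_r$. Fail if some $N_i<L/8$, or if $Y_r(T)>Lz(T)$ for some $r$ and some open $T$.

Otherwise, each piece serving $i$ gives its hub a share $1/N_i$ of $i$. Thus a piece contributes at most $8/L$ to each load, and all loads are at most 8.

**Step 3 (sharing).** Using the loads from Step 2, call $T$ *good* if $n(T)\ge1$ and $b(T)\le n(T)/10$. Let $g(v)$ be the lowest good node containing the hub $v$; it exists because the root is good.

Working upwards, *mark* a good node $T$ if at least half of its hubs lie in no marked proper descendant. These hubs form its *region* $P(T)$. The regions are disjoint.

Next, in order of increasing level of $g(v)$, *attach* each hub $v$ to a marked node:

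- If $g(v)$ is marked, attach $v$ to $g(v)$.
- Otherwise, attach $v$ to a maximal marked proper descendant $T$ of $g(v)$ that has so far received fewer than $n(T)$ hubs by this second rule.

Give each marked node $T$ exactly $3|P(T)|$ slots, and place the hubs attached to $T$ in different slots. Each piece drawn by a hub $u\in P(T)$ picks one of these slots, uniformly and independently. If the slot holds a hub $v$, make a *transfer*: add the spanning tree of the piece and the edge $uv$ to $G_v$, and move half of each share of the piece from $u$ to $v$.

Fail if some load now lies outside $[1/24,24]$.

**Step 4 (mixing).** Compute $b_r(T)$ and $b(T)$ from the loads after Step 3, and put $Z(T)=\lceil2b(T)\rceil$. Initially all hubs are *active*. Process the nodes upwards. If $T$ contains $m\ge1$ active hubs and $m\ge2\Delta Z(T)$, then *mix* at $T$ as follows.

- Place the multigraph of Lemma 2.3 on these $m$ hubs. Simultaneously replace each of their graphs $G_v$ by the union, over the neighbors $u$ of $v$, of the old $G_u$ and the edge $uv$.
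- The $Z(T)$ hubs with the shortest new graphs stay active and get target $r$-load $1+b_r(T)/Z(T)$. The others become inactive and get target $r$-load 1.
- For each $r\ne1$, transport the old $r$-loads to the targets by Lemma 2.3. A hub shipping a fraction of its $r$-load passes on that fraction of each of its shares in $A_r$.

**Step 5.** For each $r\ne1$, find a perfect matching between $A_1$ and $A_r$ using only pairs with $y_{vi}>0$. Each hub forms a cluster with its $k-1$ partners.

**Theorem 2.4.** *For unit demands, the Sampled-Hub heuristic is well defined and returns a feasible assignment. It fails with probability at most $1/N$.*

**Proof.** Consider Step 2. By (5), the probabilities $x_S/2$ sum to 1 at each hub. Sum (3) over $T\cap A_r$, sum (4) over $T\cap A_1$, and subtract. This gives

$$
\sum_{S:\ \text{hub outside }T,\ S\cap T\cap A_r\ne\emptyset}x_S\le z(T).\tag{7}
$$

Apply (7) to the lowest closed node containing $i$. The partial clusters that would serve $i$ then have weight at least $1/2$, so $\mathbb EN_i\ge L/4$. By (7) also $\mathbb EY_r(T)\le Lz(T)/2$, and $z(T)\ge1/2$ for open $T$. Both $N_i$ and $Y_r(T)$ are sums of independent indicators. By Chernoff's bounds, each failure event of Step 2 has probability $e^{-\Omega(L)}$.

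Consider Step 3. We first show that the second attachment rule can always be applied. Let $T$ be good and unmarked, with maximal marked proper descendants $T_1,\dots,T_s$. Then $\sum_jn(T_j)$ exceeds the number of hubs in $T\setminus\bigcup_jT_j$.

Let $v$ be a hub attached to some $T_j$ by the second rule, no later than the hubs with $g(v)=T$. Then $g(v)$ is a proper ancestor of $T_j$ in the subtree of $T$. So $v\in T$. Moreover, $v$ lies in no $T_{j'}$, for otherwise $g(v)$ would be in the subtree of the good node $T_{j'}$, contradicting the maximality of $T_j$. The hubs with $g(v)=T$ likewise lie in $T\setminus\bigcup_jT_j$. Hence there is room for all of them.

A marked node $T$ receives only hubs of $P(T)$ by the first rule, and at most $n(T)\le2|P(T)|$ hubs by the second. So there are enough slots.

Now let $T$ be marked, with maximal marked proper descendants $T_j$. Before the transfers, the total $r$-load of $P(T)$ is

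$$
|P(T)|+b_r(T)-\sum_jb_r(T_j)\ \ge\ |P(T)|-\frac{n(T)}5\ \ge\ \frac{|P(T)|}2,
$$

and it is at most $8|P(T)|$. The $r$-load received by a hub attached to $T$ is therefore a sum of independent variables in $[0,4/L]$, with total mean between $1/12$ and $4/3$. It lies in $[1/24,3]$ except with probability $e^{-\Omega(L)}$. In addition, the hub retains at most 8 from Step 2.

The nodes define at most $2N$ different sets of points, so there are $O(N^2)$ failure events in all. For large $c_0$, their total probability is at most $1/N$.

Consider Step 4. Before $T$ is processed, no mixing moves shares into or out of $T$. Inactive hubs have all loads equal to 1. So the active hubs of $T$ have total $r$-load $m+b_r(T)$, which equals the sum of their targets. This also holds if $Z(T)=0$, since then $b_r(T)=0$. All targets lie in $[1/2,3/2]$. Hence the loads remain in $[1/24,24]$, and Lemma 2.3 applies each time. A hub receiving a share of $i$ also receives a graph containing $i$.

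At the root $Z=0$, so finally all loads equal 1. For each $r\ne1$, the shares then form a doubly stochastic matrix, whose support contains a perfect matching. □

Apart from the computation of $x$, all steps take polynomial time.

## 3. Worst-case analysis for a general cost function

As in [13], we describe a cost function by two parameters. Our reference cost is the spanning tree length $w(a)$. We assume that, for all clusters $a$,

$$
c_a\le\alpha_1w(a)\qquad\text{and}\qquad w(a)\le\alpha_2c_a.\tag{8}
$$

Then $W\le\alpha_2OPT$, so a solution of $w$-cost at most $\beta W$ has cost at most $\alpha_1\alpha_2\beta\,OPT$.

We begin by solving $(P_\varepsilon)$ approximately. All polynomial time bounds in this section use Fact 1.1. Given rational prizes $p_i$ of either sign for $i\notin A_1$, let $p(S)$ be the total prize of the non-hub points of $S$.

**Lemma 3.1.** *Let $v$ be a hub, $B\ge0$ and $1/k\le\varepsilon\le1/2$. In polynomial time one can find a partial cluster $S$ with hub $v$, all of whose other points have positive prize, such that*

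$$
w(S)\le\gamma B,\qquad\text{where } 1\le\gamma=O(\log k\,\log(1/\varepsilon)),
$$

*and $p(S)\ge(1-\varepsilon)p(a)$ for every cluster $a\ni v$ with $w(a)\le B$.*

**Proof.** If no point within $\bar d$-distance $B$ of $v$ has positive prize, take $S=\{v\}$. Otherwise, let $p_0$ be the largest prize of such a point. Let $\Pi$ be the largest prize of a partial cluster $S'\ni v$ with $w(S')\le B$. Then $\Pi\ge p_0$.

Put $\eta=\varepsilon p_0/(2k)$. Introduce a group for each nonempty set in the list

$$
\{i\in A_r:p_i\ge q\eta\},\qquad r\ne1,\quad q=1,\dots,\lceil2k/\varepsilon\rceil,
$$

keeping repetitions. There are $O(k^3)$ groups. A minimum spanning tree of a partial cluster attaining $\Pi$ meets $m^*$ groups, where

$$
\eta m^*\ge\Pi-k\eta\ge(1-\varepsilon/2)\Pi .
$$

Apply Fact 1.1 repeatedly, with root $v$ and budget $B$, to the groups not yet met. If $m<m^*$ groups have been met, the next call meets at least $(m^*-m)/O(\log k)$ new ones. After $O(\log k\log(1/\varepsilon))$ calls, the union of the trees meets at least $(1-\varepsilon/2)m^*$ groups.

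Form $S$ from $v$ and, for each $r\ne1$, a point of $A_r$ in this union with the largest positive prize, if there is one. Then $p(S)\ge(1-\varepsilon/2)\eta m^*\ge(1-\varepsilon)\Pi$. The bound on $w(S)$ follows from (2). □

**Lemma 3.2.** *For $1/k\le\varepsilon\le1/2$, one can find in polynomial time a feasible solution of $(P_\varepsilon)$ with value at most $2U^*$, where*

$$
U^*=4\gamma W+2\sum_a\rho(a)x^*_a .
$$

**Proof.** Let $u_i$, $u_{vr}$ and $q_v$ be the dual variables of (3), (4) and (5). For a hub $v$ and $i\in A_r$, $r\ne1$, put $p^v_i=u_i+u_{vr}$. The dual program maximizes

$$
\sum_{i\notin A_1}e_iu_i+\sum_{v\in A_1}\sum_{r\ne1}e_vu_{vr}+\sum_{v\in A_1}\frac{e_vq_v}{1-\varepsilon}\tag{9}
$$

subject to

$$
q_v+p^v(S)\le w(S)+\rho(S)\qquad\text{for all $v$ and all $S\ni v$.}\tag{10}
$$

We test a proposed dual solution as follows. Try every hub $v$ and every radius $R\in\{d'(v,i):i\in V\}$. Try also every budget $B$ that is zero, or is the least positive value of $\bar d$ times a nonnegative power of two, up to $2k\max\bar d$. In each trial, apply Lemma 3.1 to the prizes $p^v$, with the prizes of points at $d'$-distance more than $R$ from $v$ replaced by zero. Check (10) for the resulting $S$, and *accept* if no violation is found in any trial.

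Suppose the test accepts. For a cluster $a$ with hub $v$, some trial has $R=\rho(a)$ and $w(a)\le B\le2w(a)$. Its result $S$ has $\rho(S)\le\rho(a)$, and so

$$
q_v+(1-\varepsilon)p^v(a)\le q_v+p^v(S)\le2\gamma w(a)+\rho(a).
$$

Multiply by $x^*_a/(1-\varepsilon)$ and sum over $a$. As $x^*$ meets all demands, the left side becomes (9). Thus every accepted point has objective value at most $U^*$.

For a number $U$, run the ellipsoid method [10] on the system consisting of (10) and the requirement that (9) be at least $U$, using the test to separate. Abandon the run if a point of value at least $U$ is accepted. This cannot happen if $U>U^*$.

A run that is not abandoned produces polynomially many constraints (10) that are inconsistent with an objective value of $U$ or more. These constraints alone are satisfied by zero. By duality, $(P_\varepsilon)$ restricted to the corresponding variables is feasible and has value less than $U$, and we solve this restricted program.

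Let $U_0$ be the $w$-cost of the Single-Hub solution divided by $k-1$. Then $0<U_0\le W\le U^*$. Trying $U=U_0,2U_0,4U_0,\dots$, we succeed after polynomially many runs, with $U\le2U^*$. □

Let $c(PH)$ and $c(SaH)$ denote the costs of the solutions found by the Partial-Hub and Sampled-Hub heuristics.

**Theorem 3.3.** *If the costs satisfy (8), then $c(PH)=O(\alpha_1\alpha_2\log^2k)\,OPT$.*

**Proof.** With $\varepsilon=1/k$ and $\rho=0$, Lemma 3.2 gives $\sum_Sw(S)x_S=O(\log^2k)W$. Adding a point $i$ to a partial cluster with hub $v$ increases $w$ by at most $\bar d(v,i)$. So Step 2 adds at most

$$
\varepsilon\sum_{v,i}y_{vi}\bar d(v,i)\le\varepsilon(k-1)\sum_Sw(S)x_S\le\sum_Sw(S)x_S .
$$

Now apply (8). □

**Theorem 3.4.** *If all demands equal 1 and the costs satisfy (8), then $\mathbb E\,c(SaH)=O(\alpha_1\alpha_2\log^2N)\,OPT$. Here $OPT$ is still the optimum of the continuous problem.*

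**Proof.** By Theorem 2.4, failures contribute at most $(k-1)W/N\le W$ to the expected $w$-cost. We follow the other runs step by step.

*Step 1.* Put

$$
\Lambda=\sum_Sw(S)x_S+\sum_T\ell_Tz(T).
$$

For each cluster $a$, fix a spanning tree attaining $w(a)$, and let $w'(a)$ be its length under $d'$. Put $W'=\sum_aw'(a)x^*_a$. Fact 2.2 gives $\mathbb EW'=O(\log N)W$.

The clusters with points both inside and outside $T$ have $x^*$-weight at least $D(T)$, and the edge above $T$ contributes to $w'(a)$ for each of them. Hence $\sum_T\ell_TD(T)\le W'$.

For a partial cluster $S$ with hub $v$, the nodes with $v\in T$ and $S\not\subseteq T$ form a chain. Their edges all lie on the tree path from $v$ to a single point of $S$, so their total length is at most $\rho(S)$. Since $\rho(a)\le w'(a)$, Lemma 3.2 with $\varepsilon=1/2$ gives

$$
\Lambda\le W'+\sum_S\bigl(w(S)+\rho(S)\bigr)x_S\le O(\log k)W+5W'.
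$$

Therefore

$$
\mathbb E\Lambda=O(\log k+\log N)W=O(\log N)W.\tag{11}
$$

For the next steps we use the potential

$$
\Phi=\sum_v|G_v|+\sum_T\ell_T\lceil Lb(T)\rceil .
$$

Let $\Phi_2$ and $\Phi_3$ be its values after Steps 2 and 3, each taken as zero if a failure has occurred by then.

*Step 2.* Condition on Step 1. Let $X(T)$ count the pieces that have their hub in $T$ but are not contained in $T$. Then

$$
\mathbb EX(T)\le\frac L2z(T),\qquad\mathbb E\sum_v|G_v|\le\frac L2\sum_Sw(S)x_S .
$$

Suppose Step 2 does not fail. Counting the shares that enter and leave $T$ gives

$$
|b_r(T)|\le D(T)+\frac8L\bigl(X(T)+Y_r(T)\bigr).
$$

If $T$ is closed, then $D(T)=Y_r(T)=0$, so $\lceil Lb(T)\rceil\le8X(T)$. If $T$ is open, then $z(T)\ge1/2$, so

$$
\lceil Lb(T)\rceil\le9Lz(T)+8X(T)+1\le11Lz(T)+8X(T).
$$

It follows that

$$
\mathbb E\Phi_2\le15L\Lambda.\tag{12}
$$

*Step 3.* Condition on Steps 1 and 2, and let $b$ refer to the loads after Step 2. If $g(v)$ is not a leaf, its child $C$ containing $v$ is not good, so $n(C)<10b(C)$. By (6),

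$$
\sum_v\operatorname{diam}g(v)\le40\sum_C\ell_Cb(C)\le\frac{40\Phi_2}L.\tag{13}
$$

Each piece is transferred at most once. So the copied trees have total length at most $\Theta$, the sum of $w(S)$ over all pieces drawn. Given Step 1, we have $\mathbb E\Theta\le L\Lambda/2$.

A transfer from $u$ to $v$ also adds an edge of length at most $d'(u,v)\le\operatorname{diam}g(v)$. It changes $b(T)$ only if the edge above $T$ lies on the tree path from $u$ to $v$, and then by at most $4/L$. So, apart from the copied tree, it increases $\Phi$ by at most $5\operatorname{diam}g(v)$.

Each hub receives $L/3$ transfers in expectation. By (13), the conditional expectation of $\Phi_3$ is at most $\Theta+68\Phi_2$. Averaging over Step 2 and using (12), we get

$$
\mathbb E\Phi_3=O(L\Lambda).\tag{14}
$$

*Step 4.* Put

$$
\Psi=\sum_{v\text{ inactive}}|G_v|+2\Delta\sum_{v\text{ active}}|G_v|.
$$

Consider a mixing of $m$ hubs at $T$. Let $\Gamma$ and $\Gamma'$ be the total lengths of their graphs before and after. By regularity,

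$$
\Gamma'\le\Delta\Gamma+\Delta m\operatorname{diam}T .
$$

The graphs of the hubs that stay active have total length at most $Z(T)\Gamma'/m\le\Gamma'/(2\Delta)$. So the contribution of the $m$ hubs to $\Psi$ changes from $2\Delta\Gamma$ to at most $2\Gamma'$. Thus $\Psi$ grows by at most $2\Delta m\operatorname{diam}T$, which is zero if $T$ is a leaf.

After a node $C$ has been processed, it contains at most $2\Delta Z(C)$ active hubs, whether or not mixing took place. By (6), the growth at a non-leaf $T$ is therefore at most $16\Delta^2\sum_C\ell_CZ(C)$, summed over the children of $T$. Since $Z(C)\le\lceil Lb(C)\rceil$ for the loads after Step 3, the final graphs have total length at most $16\Delta^2\Phi_3$.

*Step 5.* The cluster of hub $v$ lies in $G_v$. By (2), (14) and (11), the expected $w$-cost is $O(L\log N)W=O(\log^2N)W$. Now apply (8). □

## 4. Tree, tour and path costs

We now consider the following cost functions, all measured with the original distances $d$:

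(i) tree costs: $c_a$ is the length of a shortest spanning tree on $a$;

(ii) tour costs: $c_a$ is the length of a shortest Hamiltonian cycle on $a$;

(iii) path costs: $c_a$ is the length of a shortest Hamiltonian path on $a$.

Condition (1) does not imply $d=\bar d$, since it says nothing about paths alternating between two sets. This turns out to cost only a constant factor.

**Lemma 4.1.** *If $k\ge3$ and (1) holds, then each of the costs (i)–(iii) satisfies (8) with $\alpha_1=6$ and $\alpha_2=1$.*

**Proof.** We have $w(a)\le c^{\rm tree}_a\le c^{\rm path}_a\le c^{\rm tour}_a$. It remains to show that $c_a^{\rm tour}\le6w(a)$. We claim that, for $i\in A_r$, $j\in A_s$ and $l\in A_t$ with $r,s,t$ distinct,

$$
d_{ij}\le\bar d(i,l)+\bar d(l,j).\tag{15}
$$

Take shortest paths from $l$ to $i$ and from $l$ to $j$, each with as few edges as possible. By (1), neither has three consecutive points in different sets. So the first stays in $A_t\cup A_r$ and the second in $A_t\cup A_s$.

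Let $p\in A_r$ follow $l$ on the first path. Applying (1) to $p$ and the successive edges of the second path gives $d_{pj}\le d_{pl}+\bar d(l,j)$. Applying it to $j$ and the remaining edges of the first path gives $d_{ij}\le d_{pj}+\bar d(l,i)-d_{lp}$. This proves (15).

Order $a$ cyclically as $v_1,\dots,v_k$, with total $\bar d$-length at most $2w(a)$. By (15) with $l=v_{m+2}$,

$$
d_{v_mv_{m+1}}\le\bar d(v_m,v_{m+1})+2\bar d(v_{m+1},v_{m+2}).
$$

Summing over $m$ completes the proof. □

Theorems 3.3 and 3.4 now give the upper bounds.

**Corollary 4.2.** *For each of the costs (i)–(iii) and all instances satisfying (1),*

$$
c(PH)=O(\log^2k)\,OPT .
$$

*If all demands equal 1, then also*

$$
\mathbb E\,c(SaH)=O(\log^2N)\,OPT .
$$

*Both heuristics run in polynomial time with the subroutine of [3], and in quasi-polynomial time with that of [5].*

The integer transportation problem, with total demand $n$ in each set, reduces to the assignment problem by copying points. For that problem we obtain the ratio $O(\log^2(kn))$, but the running time is then polynomial in $n$ rather than in $\log n$.

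We finally show that the exponent 2 is best possible. Since $k\le N$, the next theorem applies to both bounds in Corollary 4.2.

**Theorem 4.3.** *Fix $\varepsilon>0$ and one of the costs (i)–(iii). Suppose that a possibly randomized algorithm approximates $(kTP)$, or the assignment problem, with expected ratio $O(\log^{2-\varepsilon}N)$ in quasi-polynomial time. Then every problem in NP has a bounded-error randomized quasi-polynomial algorithm. This holds even if the algorithm is only required to handle unit demands and ultrametric distances, that is, distances with $d_{ij}\le\max\{d_{il},d_{lj}\}$.*

**Proof.** The notation in this proof is independent of Sections 2 and 3. By Petrank [12], there is a $\delta>0$ for which it is NP-hard to distinguish two kinds of graphs. A *yes-graph* is 3-colorable. In a *no-graph*, every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic. Let $E$ be the edge set of the given graph.

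*Tests.* For an integer $t$, put $Q=E^t$. A *label* of $q\in Q$ colors the two ends of each of its $t$ edges differently, using the colors $1,2,3$ and treating the coordinates separately. So $q$ has $6^t$ labels.

A *test* $(q^0,u,q^1)$ is drawn independently in each of the $t$ coordinates. One chooses a uniform edge, then a uniform end of it, and then a uniform edge at that end. Both $q^0$ and $q^1$ are uniform on $Q$. A label $\beta$ of $q^0$ or of $q^1$ induces colors $\beta|u\in\{1,2,3\}^t$ on the vertex tuple $u$.

For a no-graph, any two labelings $f_0,f_1$ of $Q$ satisfy

$$
\Pr\bigl[f_0(q^0)|u=f_1(q^1)|u\bigr]\le\eta:=2^{-\kappa t},\tag{16}
$$

where $\kappa>0$ depends only on $\delta$. To see this, consider the game in which one player properly colors a random edge, the other colors a random end of it, and they win if they agree. Its value is at most $1-\delta/2$. By Raz's parallel repetition theorem [14], its $t$-fold repetition has value at most $2^{-\kappa t}$. In the repeated game, the first player can answer $f_0(q^0)$. The second, who knows $u$, can draw $q^1$ privately and answer $f_1(q^1)|u$. This proves (16).

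*The instance.* Let $H\ge2$ be an integer, to be fixed at the end. Put $C=H^3$ and $R=8C$, and choose $t=O(\log H)$ such that

$$
(C+1)R^2\eta\le1/4.\tag{17}
$$

Put $m=2|Q|$. Build a rooted tree of depth $H$ in which each internal node has one child for each triple $(s,q,\beta)$, where $s\in\{0,1\}$, $q\in Q$, and $\beta$ is a label of $q$. Edges between depths $j-1$ and $j$ have length $m^{-j}$. Let $\tau$ be the number of nodes, and put $k=2^{24H+2}(\tau+2)$.

The sets $A_1,\dots,A_k$ are drawn independently, as follows. At every internal node, independently draw a test $(q^0,u,q^1)$ and a uniform map $\xi:\{1,2,3\}^t\to\{0,1\}$. The child $(s,q,\beta)$ is *selected* if $q=q^s$ and $\xi(\beta|u)=s$. Exactly $3^t2^t=6^t$ children are selected. The set $A_r$ has one point at each leaf that is reached from the root through selected children only.

Each set thus has $n=6^{tH}$ points. All demands are 1. Distances are measured in the tree, and they are ultrametric.

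*Yes-graphs.* Fix a proper coloring. For a $t$-tuple $\pi$ of permutations of the colors, let $f_\pi(q)$ be the label obtained by using this coloring, permuted in each coordinate according to $\pi$. For each $q$, the map $\pi\mapsto f_\pi(q)$ is a bijection onto the labels of $q$.

For a sequence $(\pi^1,\dots,\pi^H)$, form the rooted subtree that contains, below each of its nodes at depth $j-1$, all $m$ children $(s,q,f_{\pi^j}(q))$. This subtree has length $H$.

For any test, $f_\pi(q^0)|u=f_\pi(q^1)|u$. So exactly one of these $m$ children is selected, and the subtree contains exactly one point of each $A_r$. By the bijection, each point lies in exactly one of the $n$ subtrees. We obtain an assignment in which each cluster has a tour of length at most $2H$. Its total cost is at most $2Hn$ for each of the three cost functions.

*No-graphs.* Fix a subtree $F$ that contains the root and has length at most $C$. We claim that, for each $r$,

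$$
\Pr[F\text{ contains no point of }A_r]\ge\tfrac14e^{-16H}.\tag{18}
$$

Let $F_j$ be the set of nodes of $F$ at depth $j$, and put $h_j=|F_j|m^{-j}$. Then $\sum_{j=1}^Hh_j\le C$. Put

$$
\mu_j=\frac12\Bigl(\frac{H-j}{H-j+1}\Bigr)^2,\qquad j=1,\dots,H.
$$

Let $\mathbb P$ be the law of the tests and maps defining $A_r$. We define a second law $\mathbb P'$, working downwards. The root is *live*. At a live node of depth $j-1$, draw the test as before, and put

$$
X_s=\{\beta|u:\ \text{the child }(s,q^s,\beta)\text{ belongs to }F\},\qquad s=0,1 .
$$

If $X_0\cap X_1\ne\emptyset$, there is a *conflict*. In that case $\xi$ is uniform and no child is live. Otherwise, the values of $\xi$ are drawn independently, with $\xi(\zeta)=s$ having probability $\mu_j$ for $\zeta\in X_s$, and all other values uniform. The selected children that belong to $F$ are then live. At nodes that are not live, the choices are made as under $\mathbb P$.

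A given pair $(s,q)$ is tested with probability $2/m$. So each node of $F_j$ is live with $\mathbb P'$-probability at most

$$
\prod_{i=1}^j\frac{2\mu_i}m=m^{-j}\Bigl(\frac{H-j}H\Bigr)^2.\tag{19}
$$

In particular, no leaf is live. Hence, under $\mathbb P'$, the tree $F$ misses $A_r$ unless a conflict occurs.

To bound the probability of a conflict, consider a node with $\nu$ children in $F$. These children define a list of labels for each pair $(s,q)$. At most $\nu/R$ lists have more than $R$ labels, so such a list is tested with probability at most $2\nu/(mR)$.

A conflict between two lists of size at most $R$ has probability at most $R^2\eta$. Otherwise, choosing a random label from each nonempty list would give labelings contradicting (16). Summing over the nodes of $F$, and using (19) and (17), we obtain

$$
\mathbb P'[\text{some conflict}]\le\frac{2C}R+(C+1)R^2\eta\le\frac12 .
$$

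Next we bound the relative entropy of $\mathbb P'$ with respect to $\mathbb P$. A bit with bias $\mu_j$ contributes at most

$$
(1-2\mu_j)^2\le\frac4{(H-j+1)^2}.
$$

Each such bit comes from a node $(s,q,\beta)$ of $F_j$ whose parent is live and whose pair $(s,q)$ is tested. By (19), the expected number of these bits is at most $2h_j(H-j+1)^2/H^2$. The chain rule gives

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\sum_{j=1}^H\frac{8h_j}{H^2}\le8H .
$$

Let $\mathcal E$ be the event in (18), so that $\mathbb P'(\mathcal E)\ge1/2$. The data-processing inequality yields

$$
8H\ge\mathbb P'(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}-\ln2\ge\frac12\ln\frac1{\mathbb P(\mathcal E)}-\ln2,
$$

which is (18).

There are at most $2^\tau$ subtrees $F$, and $e^{16}<2^{24}$. By (18), the probability that some rooted subtree of length at most $C$ meets all $k$ sets is at most $2^\tau e^{-(\tau+2)}<1/7$.

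A cluster $a$ lies in a rooted subtree of length at most $c_a^{\rm tree}+1$, because a path from the root to a leaf has length at most 1. So, with probability at least $6/7$, every cluster has tree cost greater than $H^3-1$. Every feasible solution, integral or not, then has tree cost greater than $(H^3-1)n$.

*Parameters.* The bounds for the two kinds of graphs differ by a factor of at least $H^2/4$. We may assume $\varepsilon<2$. Choose an integer $\theta$ with $(2-\varepsilon)(1+1/\theta)<2$, and put $H=\lceil\log|E|\rceil^\theta$. Then

$$
\log N=O(Ht\log|E|)=O\bigl(H^{1+1/\theta}\log H\bigr).
$$

So the instance has size quasi-polynomial in $|E|$, and $\log^{2-\varepsilon}N=o(H^2)$.

Run the supposed algorithm, and accept if its solution has tree cost at most $(H^3-1)n$. Tree costs are at most path and tour costs, so by Markov's inequality a yes-graph is accepted with probability $1-o(1)$. A no-graph is accepted with probability at most $1/7$. □

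## References

[1] J.M. Altschuler and E. Boix-Adserà, Polynomial-time algorithms for multimarginal optimal transport problems with structure, Math. Program. 199 (2023) 1107–1178.

[2] H.-J. Bandelt, Y. Crama and F.C.R. Spieksma, Approximation algorithms for multi-dimensional assignment problems with decomposable costs, Discrete Appl. Math. 49 (1994) 25–50.

[3] A. Belgi and Z. Nutov, Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree, preprint, arXiv:2612.31515 (2026).

[4] R. Carr and S. Vempala, Randomized metarounding, Random Structures Algorithms 20 (2002) 343–352.

[5] C. Chekuri and M. Pál, A recursive greedy algorithm for walks in directed graphs, Proceedings of the 46th IEEE Symposium on Foundations of Computer Science (2005) 245–253.

[6] Y. Crama and F.C.R. Spieksma, Approximation algorithms for three-dimensional assignment problems with triangle inequalities, Eur. J. Oper. Res. 60 (1992) 273–279.

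[7] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007), Article 12.

[8] J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004) 485–497.

[9] U. Feige, M.M. Halldórsson, G. Kortsarz and A. Srinivasan, Approximating the domatic number, SIAM J. Comput. 32 (2002) 172–195.

[10] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization (Springer, Berlin, 1988).

[11] E. Halperin and R. Krauthgamer, Polylogarithmic inapproximability, Proceedings of the 35th ACM Symposium on Theory of Computing (2003) 585–594.

[12] E. Petrank, The hardness of approximation: gap location, Comput. Complexity 4 (1994) 133–157.

[13] M. Queyranne and F.C.R. Spieksma, Approximation algorithms for multi-index transportation problems with decomposable costs, Discrete Appl. Math. 76 (1997) 239–253.

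[14] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.
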